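# Connecting Network Error Correction and the Ruzsa–Szemerédi Problem: The Cost of Approaching Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits a code of length $n$ must lose, relative to capacity, in an acyclic single-unicast network where an adversary may corrupt one edge from a given set. We construct a five-node network whose optimal code size is exactly the extremal function of the tripartite Ruzsa–Szemerédi problem. Its loss is therefore unbounded. We also prove unbounded loss for a family of unit-capacity networks, where this statement implies Szemerédi's theorem. In the other direction, whenever all edges have unit capacity and a cut-set bound is below the max-flow, that bound is the capacity and the loss is $O(\sqrt n)$. The codes are linear apart from headers of $O(\sqrt n)$ bits. For codes of this form, polynomially long headers can be necessary even to approach capacity, and with shorter headers the linear multiple-unicast problem reduces asymptotically to network error correction.

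## I. Introduction

A source sends a message across a network of noiseless edges, and an omniscient adversary overwrites some of the transmitted symbols. If all edges have unit capacity and any $z$ of them may be attacked, linear codes attain the capacity exactly [2]. If capacities are unequal, or only some edges are vulnerable, linear codes can fall short, and relays gain by comparing their inputs [3], [4].

Huang, Langberg and Kliewer [1] showed that with a single error on a restricted set of edges, deciding whether a rate is exactly feasible is as hard as multiple-unicast network coding. They also found that their reduction fails asymptotically. In their counter-example the capacity is not feasible, but a linear code that reserves one bit per edge for the outcome of a comparison comes within a constant number of bits of it.

The exact code sizes later found for the Diamond Network [5], and in [7] for Family E of [6], also show a bounded loss. Kosut, Tong and Tse [4] suspected that linear codes with comparisons are insufficient in general, and introduced polytope codes, which use much longer blocks. We know of no earlier proof that an adversarial network requires an unbounded number of reserved bits.

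In this paper we show that the number of bits required is governed by classical problems of extremal combinatorics. All results concern acyclic networks with one source, one terminal and one error.

- **Arbitrary codes.** In a five-node network with one edge of capacity two and all others of capacity one, the optimal code size equals the Ruzsa–Szemerédi function (Theorem 1). The loss tends to infinity, and at rate exactly equal to capacity the error probability of [1] tends to one. For a family of unit-capacity networks the same conclusion holds and implies Szemerédi's theorem (Theorem 2).
- **A general construction.** If all edges have unit capacity and a polynomial-time computable cut-set bound is below the max-flow, then this bound is the capacity. Linear codes with headers of $O(\sqrt n)$ bits come within $O(\sqrt n)$ bits of it (Theorem 3).
- **Linear codes with short headers.** There is an absolute constant $\kappa$ such that, in the five-node network, linear codes with headers of $o(n^{1/\kappa})$ bits achieve only three quarters of capacity (Theorem 4). This confirms the suspicion of [4] in the edge model. For such codes we obtain an asymptotic reduction from linear multiple-unicast coding (Theorem 5).

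Several ingredients come from earlier work. Detecting errors in integer codes through second moments is the idea of polytope codes [4], and inner products are sent explicitly in [10]. Ruzsa–Szemerédi graphs have been connected with distributed equality testing [11] and with number-on-the-forehead communication [12]. Our cut-set bound is a variant of those in [3], [4].

## II. Models

### A. Single-source Single-terminal Network Error Correction

An instance $\mathcal I_c=(\mathcal G,s,t,\mathcal U)$ consists of a directed acyclic multigraph $\mathcal G$, a source $s$ without incoming edges, a terminal $t$ without outgoing edges, and a set $\mathcal U$ of *vulnerable* edges. Each edge $e$ has a positive integer capacity $c_e$. In a code of length $n$ it carries $nc_e$ bits, computed from the inputs of its tail. The input of $s$ is the message. We write $q=2^n$. Logarithms are binary, and implied constants may depend on the network.

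An *execution* consists of a message and the replacement of the symbol on at most one edge of $\mathcal U$. Two executions are *confusable* if their messages differ and $t$ receives the same symbols in both. A *code* must have no confusable executions.

Let $M(n)$ be the largest number of messages in a code of length $n$. Concatenation gives $M(n+n')\ge M(n)M(n')$. The *capacity* and the *loss* are
$$C=\lim_{n\to\infty}\frac{\log M(n)}{n},\qquad \Delta(n)=nC-\log M(n)\ge 0 .$$

In [1] the error probability is the fraction of messages for which some attack succeeds. The remaining messages form a code in our sense, so the two notions of capacity agree. For integer $C$, the least error probability at rate exactly $C$ and length $n$ is $1-2^{-\Delta(n)}$.

### B. Linear Codes with Headers

Let $h\ge1$. A code is *linear with $h$-bit headers* over a finite field $\mathbb F$ if it has the following form.

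1. The messages form a subset of an $\mathbb F$-vector space $V$, of size at least $2^{-h}|V|$.
2. The $nc_e$ bits on edge $e$ encode a *payload* in an $\mathbb F$-vector space $V_e$ and a *header* of fixed length at most $h$. The header is an arbitrary function of the inputs of the tail.
3. The payload is obtained from the input payloads of the tail (at $s$, from the message) by one of at most $2^h$ fixed linear maps. The choice of map is an arbitrary function of the inputs of the tail.

The decoder is arbitrary, and the field may depend on $n$. The counter-example of [1] uses such a code with $h=1$. A sequence of codes *approaches* rate $R$ if their lengths $n$ tend to infinity and they have at least $2^{Rn-o(n)}$ messages.

### C. Multiple-unicast Network Coding

An instance $\mathcal I$ consists of an error-free acyclic network $\mathcal N$ with unit capacities and pairs $(s_i,t_i)$, $i=1,\dots,k$. Node $s_i$ holds a message that $t_i$ must recover. Unit rate is *linearly approachable* if there are zero-error linear codes, of lengths $n\to\infty$, in which every message space has size between $2^{n-o(n)}$ and $2^n$.

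## III. Reduction from Extremal Problems to Network Error Correction

Write an element of $[q]^3$ as $m=(m_0,m_1,m_2)$. Call a subset of $[q]^3$ *triangle-free* if its only solutions to
$$m_0=m''_0,\qquad m''_1=m'_1,\qquad m'_2=m_2$$
have $m=m'=m''$. Equivalently, distinct triples share at most one coordinate, and no three triples meet pairwise in three different coordinates. Let $\mathrm{rs}(q)$ be the largest size of such a set. This is the tripartite form of the $(6,3)$-problem. Ruzsa and Szemerédi [8], using Behrend's construction [9] for the lower bound, proved that
$$q^2\,2^{-O(\sqrt{\log q})}\le \mathrm{rs}(q)=o(q^2).\tag{1}$$

For $c\in\{1,2\}$, let $\mathcal R_c$ be the network with nodes $s,A,B_1,B_2,t$ and the following edges, where $i=1,2$.

| Edge | From | To | Capacity | Vulnerable |
|---|---|---|---|---|
| $a$ | $s$ | $A$ | 1 | no |
| $a_i$ | $A$ | $B_i$ | 1 | no |
| $x_i$ | $s$ | $B_i$ | 1 | yes |
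| $b_i$ | $B_i$ | $t$ | 1 | no |
| $d$ | $s$ | $t$ | $c$ | yes |

**Theorem 1.** *In $\mathcal R_2$ we have $M(n)=\mathrm{rs}(2^n)$ for every $n$. Consequently $C=2$ and $\Delta(n)\to\infty$.*

We write $e(m)$ for the symbol on edge $e$ when $m$ is sent and no error occurs.

**Lemma 1.** *Suppose that messages $m,m',m''$ of a code for $\mathcal R_1$ or $\mathcal R_2$ satisfy*
$$a(m)=a(m''),\qquad b_1(m'')=b_1(m'),\qquad b_2(m')=b_2(m).$$
*Then $m=m'=m''$. In particular $M(n)\le \mathrm{rs}(2^n)$ in both networks.*

*Proof.* Send $m$ and replace the symbol on $x_1$ by $x_1(m'')$. Node $B_1$ now has its error-free inputs for $m''$, so $t$ receives $(b_1(m'),b_2(m'),d(m))$. It receives the same symbols if $m'$ is sent and the symbol on $d$ is replaced by $d(m)$. Hence $m=m'$.

Similarly, send $m''$ and replace the symbol on $x_2$ by $x_2(m)$. Then $t$ receives $(b_1(m'),b_2(m'),d(m''))$, which gives $m''=m'$.

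It follows that $m\mapsto(a(m),b_1(m),b_2(m))$ is injective and has a triangle-free image. ∎

*Proof (of Theorem 1).* Take a triangle-free set of size $\mathrm{rs}(q)$ as the message set. The source sends $m_0$ on $a$, $m_i$ on $x_i$, and $(m_1,m_2)$ on $d$. Node $A$ forwards $m_0$.

Node $B_i$ calls a symbol *consistent* if it is coordinate $i$ of some message whose coordinate $0$ is $m_0$. It forwards the symbol received on $x_i$ if that symbol is consistent, and otherwise sends the least consistent symbol. If the symbols on $b_1,b_2$ are coordinates $1,2$ of a message, the terminal outputs that message. Otherwise it decodes from $d$.

If neither $x_i$ is attacked, the first rule returns $m$. Suppose $x_1$ is attacked; the case of $x_2$ is symmetric. Then $d$ is intact, so the second rule is correct. If the first rule returns $m'$, then $m'_2=m_2$. Since $m'_1$ is consistent, there is a message $m''$ with $m''_0=m_0$ and $m''_1=m'_1$. Triangle-freeness gives $m'=m$.

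Together with Lemma 1 this proves $M(n)=\mathrm{rs}(q)$. The remaining claims follow from (1). ∎

A single error also captures longer arithmetic progressions. For $k\ge3$, let $\mathcal S_k$ be the following unit-capacity network. The source has one edge to each of $A_1,\dots,A_{k+1}$, and exactly these edges are vulnerable. Each of $A_1,\dots,A_k$ has an edge to a node $B$. Each of $A_1,\dots,A_{k+1}$ has an edge to a node $J$. There is one edge from $B$ to $t$, and there are $k-2$ edges from $J$ to $t$.

The network $\mathcal S_3$ is an edge version of the Caterpillar Network, whose capacity was found in [4]. Let $r_k(N)$ be the largest size of a subset of $[N]$ without a nontrivial $k$-term arithmetic progression.

**Theorem 2.** *In $\mathcal S_k$, for $q=2^n\ge 2k^2$,*
$$\Big(\frac{q}{2k}\Big)^{k-2} r_k\Big(\Big\lfloor \frac q{4k}\Big\rfloor\Big)\le M(n)=o(q^{k-1}).$$
*Consequently $C=k-1$ and $\Delta(n)\to\infty$.*

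By the lower bound and the monotonicity of $r_k$, any proof that $\Delta(n)\to\infty$ in $\mathcal S_k$ also proves Szemerédi's theorem $r_k(N)=o(N)$.

We use the standard encoding of progressions as simplices [13] and the simplex removal lemma [14], [15]. A *simplex* in a $(k-1)$-uniform hypergraph is a set of $k$ vertices all of whose $(k-1)$-subsets are hyperedges. The lemma states that if such a hypergraph on $N$ vertices has $o(N^k)$ simplices, then deleting $o(N^{k-1})$ hyperedges destroys them all.

*Proof.* **Lower bound.** Choose a prime $p$ with $q/(2k)<p\le q/k$, so that $p>k$. Let $Q\subseteq[\lfloor q/(4k)\rfloor]$ be a largest set without $k$-term progressions. Its elements are below $p/2$, so it has no such progression modulo $p$ either. The messages are the vectors $x\in\mathbb F_p^{k+1}$ with
$$\sum_{i=1}^k x_i=0,\qquad x_{k+1}=\sum_{i=1}^k i\,x_i\in Q .$$
There are $|Q|p^{k-2}$ of them. Any two columns of the parity-check matrix are independent, so the minimum distance is at least three. The source sends $x_i$ to $A_i$, which forwards its received symbol $\tilde x_i$, reduced modulo $p$.

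Node $B$ computes $\sigma=\sum_{i\le k}\tilde x_i$ and $w=\sum_{i\le k}i\tilde x_i$. If $\sigma=0$, none of its inputs is wrong, and it sets $i=1$. Otherwise some input $j$ is wrong by $\sigma$, so $w-j\sigma\in Q$. The progression $w-\sigma,\dots,w-k\sigma$ is not contained in $Q$. Node $B$ takes the least $i$ with $w-i\sigma\notin Q$, and necessarily $i\ne j$. In both cases it sends the correct pair $(i,x_i)$, which has at most $kp\le q$ possible values.

Node $J$ decodes $x$, computes the same $i$, and sends the first $k-2$ coordinates other than $x_i$. The terminal then knows $k-1$ of $x_1,\dots,x_k$, and hence all of $x$.

**Upper bound.** Consider any code with $M$ messages. Any $k-1$ of the source symbols determine the message, since one error in each of two executions can equalize the other two symbols. Let $x(m)\in[q]^k$ list the first $k$ source symbols.

Form a hypergraph on $k$ disjoint copies of $[q]$ whose hyperedges are the restrictions of the words $x(m)$ to $k-1$ coordinates. Its simplices are the words in $[q]^k$ all of whose restrictions are hyperedges. The $M$ words $x(m)$ are simplices, and no two of them share a hyperedge.

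Let $\phi(x)$ be the output of $B$ when $A_1,\dots,A_k$ receive $x$. Let $\mathcal M_b$ be the set of messages that have an execution in which $B$ outputs $b$. The outputs of $J$ must distinguish these messages, so $|\mathcal M_b|\le q^{k-2}$.

Suppose $x$ is a simplex with $\phi(x)=b$. For each $i$ some $x(m)$ agrees with $x$ outside coordinate $i$, and this $m$ belongs to $\mathcal M_b$. Thus the set of simplices with $\phi(x)=b$ has all its $(k-1)$-coordinate projections of size at most $q^{k-2}$. The Loomis–Whitney inequality bounds the $(k-1)$-th power of the size of a set by the product of these $k$ projection sizes. Summing over $b$, the number of simplices is at most
$$q\cdot q^{k(k-2)/(k-1)}=q^{k-1/(k-1)}=o(q^k).$$
Destroying all simplices requires at least $M$ deletions. The removal lemma gives $M=o(q^{k-1})$.

Finally, $r_k(N)\ge r_3(N)\ge N2^{-O(\sqrt{\log N})}$ by [9], so $C=k-1$. ∎

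## IV. Approaching Capacity within $O(\sqrt n)$ Bits

In this section all edges have unit capacity. Let $\lambda=\lambda(\mathcal G)$ be the max-flow from $s$ to $t$. Fix $P\subseteq\mathcal U$ with $|P|\le2$. A node is *downstream* of $P$ if it is the head of an edge of $P$ or is reachable from such a head. Define:

- $W_P$, the set of nodes that reach $t$ in $\mathcal G-P$, including $t$;
- $T_P$, the set consisting of $t$ and the nodes of $W_P$ downstream of $P$;
- $\mu(P)$, the least number of edges separating $s$ from $T_P$ in $\mathcal G-P$.

Our cut-set bound is
$$\gamma=\min\Big\{\min_P\mu(P),\ \min_{e\in\mathcal U}\lambda(\mathcal G-e)\Big\}.$$
It is computable by polynomially many max-flow computations, and $\lambda-2\le\gamma\le\lambda$.

**Theorem 3.** *If all edges have unit capacity and $\gamma<\lambda$, then $C=\gamma$ and $\Delta(n)=O(\sqrt n)$. This loss is attained by linear codes with headers of $O(\sqrt n)$ bits, over a field that depends on $n$.*

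The hypothesis $\gamma<\lambda$ holds, for example, whenever some minimum cut contains a vulnerable edge. We begin with the converse.

**Lemma 2.** $M(n)\le 2^{n\gamma}$.

*Proof.* An adversary who always puts the same symbol on $e$ reduces the network to $\mathcal G-e$. The error-free cut-set bound then gives $M(n)\le2^{n\lambda(\mathcal G-e)}$.

Now let $K$ be a set of $\mu(P)$ edges separating $s$ from $T_P$ in $\mathcal G-P$. If there are more than $2^{n\mu(P)}$ messages, two of them have the same error-free symbols on $K$. Run them side by side in topological order. Assign the edges of $P$ to the two executions, at most one to each. Each execution overwrites its assigned edge with the symbol sent there in the other execution.

Let $Z$ be the set of nodes reachable from $s$ in $\mathcal G-P-K$. We show by induction that every $v\in W_P\setminus Z$ has the same inputs in both executions. Consider an edge $g=(u,v)$. If $g\in P$, its symbols agree by construction. Otherwise $u\in W_P$. If $u\notin Z$, the induction hypothesis applies. If $u\in Z$, then $g\in K$ and $u\notin T_P$. In that case $u$ is not downstream of $P$, so $g$ carries its error-free symbols, which agree.

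Since $t\in W_P\setminus Z$, the executions are confusable. ∎

We next describe a code of rate $R=\lambda-1\ge1$. Let $\mathrm{In}(v)$ be the set of edges entering $v$, except that $\mathrm{In}(s)$ is a set of $R$ message positions. For an assignment $y$ of values to edges and message positions, let $y_v$ be its restriction to $\mathrm{In}(v)$.

Each edge $g=(u,v)$ has a coefficient vector $\theta_g\in\mathbb Z^{\mathrm{In}(u)}$, chosen below independently of $n$. An assignment $y$ *obeys the rule at $g$* if $y_g=\sum_{j\in \mathrm{In}(u)}\theta_{g,j}y_j$.

**The code.** A message consists of $R$ vectors in $\{0,\dots,2^\ell-1\}^\ell$. Payloads are vectors in $\mathbb Z^\ell$, computed by the rule at each edge. Put $K_j=1$ for message positions and $K_g=\sum_j|\theta_{g,j}|K_j$ for edges. A payload received on $g$ is read as zero if it has an entry larger than $K_g2^\ell$ in absolute value. By induction, this can happen only on an attacked edge.

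The header on $g=(u,v)$ consists of the Gram matrix of the input vectors of $u$, as read, followed by all headers received by $u$. Each Gram entry takes $O(\ell)$ bits. The network is fixed and acyclic, so every header takes $O(\ell)$ bits.

Choose a prime $p=\Theta(2^\ell)$ exceeding $2^{\ell+1}\max_j K_j$, and represent payloads in $\mathbb F_p^\ell$. Each edge then uses $\ell^2+O(\ell)$ bits, and the messages have density $2^{-O(\ell)}$ in $\mathbb F_p^{R\ell}$. Take the largest $\ell$ for which the symbols fit in $n$ bits. The scheme is linear with $O(\sqrt n)$-bit headers and carries $R\ell^2=Rn-O(\sqrt n)$ message bits.

**The coefficients.** Order the edges so that, at each node, incoming edges precede outgoing edges. A *template* consists of an integer $r$, a set $N$ of edges, and for each $g=(u,v)\in N$ a linear map $L_g:\mathbb R^r\to\mathbb R^{\mathrm{In}(u)}$ specified as a function of the coefficient vectors of the edges preceding $g$. Its solution space is
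$$\Omega=\{\xi\in\mathbb R^r:\langle\theta_g,L_g\xi\rangle=0\text{ for all }g\in N\}.$$

**Lemma 3.** *For any finite family of templates, the coefficients can be chosen so that the following holds for each template. If some $\xi\in\Omega$ has $L_g\xi\neq0$ for all $g\in N$, then $\dim\Omega=r-|N|$.*

*Proof.* Choose the vectors in order. When $g$ is reached, each template with $g\in N$ has a known map $L_g$ and a known space $\Omega_g$ of solutions to its earlier equations. Whenever $L_g\Omega_g\ne\{0\}$, require that $\theta_g$ not be orthogonal to $L_g\Omega_g$. This excludes finitely many proper subspaces, so an integer choice exists.

If $\xi$ is as in the statement, then $L_g\Omega_g\neq\{0\}$ for every $g\in N$. Each equation therefore lowers the dimension by one. ∎

We apply Lemma 3 to all the templates that can arise in the next two proofs. Each is determined by finitely many combinatorial choices in $\mathcal G$, so the family is finite and independent of $n$.

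For $P\subseteq\mathcal U$ with $|P|\le2$, let $\mathcal Y_P$ be the space of real assignments that obey the rule at every edge outside $P$ and vanish on $\mathrm{In}(t)$.

**Lemma 4.** *If some $y\in\mathcal Y_P$ has $y_s\ne0$, then $|P|=2$, $\dim\mathcal Y_P=1$, and both edges of $P$ have their heads in $W_P$.*

*Proof.* Let $S$ be the set of nodes $v$ such that $y_v\neq0$ for some $y\in\mathcal Y_P$. Then $s\in S$ and $t\notin S$. A real vector space is not a finite union of proper subspaces, so a single $y^*\in\mathcal Y_P$ is nonzero at every node of $S$.

Let $P_1$ consist of the edges of $P$ with heads in $S$. Let $N$ consist of the edges outside $P$ that leave $S$. At least $\lambda$ edges leave $S$, so $|N|\ge\lambda-|P\setminus P_1|$.

Define a template as follows. The vector $\xi$ lists the values on $\mathrm{In}(s)$ and $P_1$. Put zero on $P\setminus P_1$, compute all other values by the rule, and let $L_g\xi$ be the resulting input vector at the tail of $g$. Then $\mathcal Y_P$ embeds in $\Omega$, and $y^*$ satisfies the hypothesis of Lemma 3. Hence
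$$1\le\dim\mathcal Y_P\le R+|P_1|-|N|\le|P|-1 .$$
This proves the first two claims.

Suppose the head of $e\in P$ is not in $W_P$. Put $1$ on $e$, put zero on $\mathrm{In}(s)$ and on the other edge of $P$, and compute the remaining values by the rule. Every path from the head of $e$ to $t$ uses the other edge of $P$, so this assignment vanishes on $\mathrm{In}(t)$. It is an element of $\mathcal Y_P$ independent of $y^*$, a contradiction. ∎

**Lemma 5.** *If two executions are confusable and $P$ is the set of edges attacked in them, then $\mu(P)\le\lambda-2$.*

*Proof.* Let $X$ and $X'$ be the message vectors and payloads, as read, in the two executions. Each of the $\ell$ coordinates of $X'-X$ belongs to $\mathcal Y_P$, and some coordinate is nonzero at $s$. By Lemma 4, the first execution attacks an edge $e$ and the second a different edge $e'$. Moreover, all differences $X'_j-X_j$ are multiples of one unit vector $\omega\in\mathbb R^\ell$. Put
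$$\alpha_j=\langle X_j,\omega\rangle,\qquad\beta_j=\langle X'_j,\omega\rangle .$$
The components orthogonal to $\omega$ agree. Hence the two Gram matrices at a node $v$ differ by $\beta_v\beta_v^{\mathsf T}-\alpha_v\alpha_v^{\mathsf T}$.

If $v\in W_P$, its Gram matrix is known to $t$ through a path attacked in neither execution. The two matrices are therefore equal, and so $\beta_v=\pm\alpha_v$. Define
$$T=\{v\in W_P:\alpha_v=\beta_v\}.$$
Then $t\in T$, and
$$\alpha_v+\beta_v=0\quad\text{for all } v\in W_P\setminus T.\tag{2}$$

If $s\notin W_P$, then $\mu(P)=0\le\lambda-2$ and we are done. Assume $s\in W_P$. The messages differ, so $s\notin T$ and $\beta_s=-\alpha_s\ne0$.

The assignment $\alpha$ obeys the rule except possibly at $e$, and $\beta$ obeys it except possibly at $e'$. Both heads lie in $W_P$, so $\alpha_e=\pm\beta_e$ and $\beta_{e'}=\pm\alpha_{e'}$. Once these two signs are fixed, $\alpha$ and $\beta$ can be computed in edge order as linear functions of $\alpha_s\in\mathbb R^R$.

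Call an edge $g=(u,v)$ *null* if $\zeta_u\neq0$ and $\zeta_g=0$ for some permitted assignment $\zeta$. For $g\notin P$ we permit $\alpha$, $\beta$, $\alpha+\beta$ and $\alpha-\beta$. For $e$ we permit only $\beta$, and for $e'$ only $\alpha$. In every case $\zeta$ obeys the rule at $g$.

The null edges form a template with $r=R$: choose one such $\zeta$ for each null edge, and let $L_g$ compute $\zeta_u$ from $\alpha_s$. The nonzero vector $\alpha_s$ satisfies the hypothesis of Lemma 3. Thus there are at most $R-1=\lambda-2$ null edges.

At least $\lambda$ edges enter $T$ from outside. Any such edge not in $P$ has its tail in $W_P\setminus T$, so it is null for $\alpha-\beta$. It follows that exactly $\lambda$ edges enter $T$, that $e$ and $e'$ are among them, and that the other $\lambda-2$ are the only null edges.

Take $\lambda$ edge-disjoint paths from $s$ to $t$. Each enters $T$ exactly once. On the path through $e$, no edge up to and including $e$ is null or equal to $e'$. Since $\beta_s\ne0$, induction along this path gives $\beta_e\ne0$. The head of $e$ lies in $T$, so $\alpha_e+\beta_e=2\beta_e\neq0$. Symmetrically, $\alpha_{e'}+\beta_{e'}\ne0$.

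By (2), $\alpha+\beta$ vanishes at the tail of every null edge. Hence, if $\alpha+\beta$ is nonzero at a node, it is nonzero on every edge leaving that node. It is therefore nonzero at every node downstream of $P$. Now (2) gives $T_P\subseteq T$. So the $\lambda-2$ null edges separate $s$ from $T_P$ in $\mathcal G-P$. ∎

*Proof (of Theorem 3).* Lemma 2 gives $C\le\gamma$, which settles the case $\gamma=0$. If $\gamma=\lambda-2\geq1$, send a Reed–Solomon code of length $\lambda$ and distance three over $\mathbb F_{2^n}$ along edge-disjoint paths. This has no loss once $2^n\ge\lambda$. If $\gamma=\lambda-1\ge1$, then $\mu(P)\ge\lambda-1$ for all $P$. By Lemma 5 the scheme above has no confusable executions. ∎

**Corollary 1.** *The unit-capacity network $\mathcal R_1$ has capacity $2$. Its loss tends to infinity and is $O(\sqrt n)$.*

*Proof.* Here $\lambda=3$. Deleting $d$ leaves max-flow $2$, and deleting any two vulnerable edges leaves max-flow $2$. Hence $\gamma=2$. Apply Theorem 3, Lemma 1 and (1). ∎

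## V. Unachievability with Short Headers

For linear codes with headers we obtain much stronger bounds. We use the following theorem of Jaber, Liu, Lovett, Ostuni and Sawhney [16]. There are absolute constants $c_0>0$ and $\kappa\ge1$ such that, for every finite abelian group $H$, a subset of $H\times H$ containing no *corner*
$$(x,y),\quad(x+\delta,y),\quad(x,y+\delta),\qquad\delta\ne0,$$
has density at most $2^{-c_0(\log|H|)^{1/\kappa}}$. No implied constant below depends on the field.

**Theorem 4.** *A linear code with $h$-bit headers for $\mathcal R_1$ or $\mathcal R_2$ carries at most $\tfrac32n+O(h^\kappa)$ message bits.*

Rate $3/2$ is attained by routing. Split the message into three parts of $n/2$ bits. Send the first two through $A$, one by each $B_i$. Send the third on $x_1$, $x_2$ and $d$, and decode it by majority. Thus headers of $o(n^{1/\kappa})$ bits give no asymptotic gain over routing, while headers of $O(\sqrt n)$ bits raise the rate to the capacity $2$.

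For a vector space $K$ write $\|K\|=\log|K|$. Given a linear code with $h$-bit headers, classify its messages by the headers and the choices of maps in their error-free executions. The largest class $S$ satisfies $|S|\ge2^{-O(h)}|V|$. Composing the maps chosen on $S$ gives, for each edge $e$, a linear map $V\to V_e$ that we also denote by $e$. Two messages of $S$ put the same error-free symbol on $e$ if and only if their difference lies in $\ker e$.

**Lemma 6.** *Let $K_0,K_1,K_2$ be subspaces of $V$. Suppose that $m=m'$ whenever $m,m',m''\in S$ satisfy*
$$m''-m\in K_0,\qquad m'-m''\in K_1,\qquad m'-m\in K_2 .$$
*Then $\|K_2\cap(K_0+K_1)\|=O(h^\kappa)$.*

*Proof.* Put $H=K_2\cap(K_0+K_1)$. By decomposing a basis of $H$, choose a linear map $\pi:H\to K_0$ with $\delta-\pi\delta\in K_1$ for all $\delta\in H$. Averaging over $v\in V$ shows that for some $v$ the set
$$\{(x,y)\in H\times H:\ v+\pi x+y\in S\}$$
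has density at least $2^{-O(h)}$. A corner in this set would give elements $m$, $m''=m+\pi\delta$ and $m'=m+\delta$ of $S$ that violate the hypothesis. The corners bound therefore gives $\|H\|=O(h^\kappa)$. ∎

*Proof (of Theorem 4).* Let $K_0=\ker a$, $K_1=\ker b_1$ and $K_2=\ker b_2$. Each satisfies $\|K_i\|\ge\|V\|-n$. Lemmas 1 and 6 give $\|K_2\cap(K_0+K_1)\|=O(h^\kappa)$. Exchanging the roles of $B_1$ and $B_2$ gives the same bound for $K_1\cap(K_0+K_2)$, which contains $K_0\cap K_1$. Hence
$$\begin{aligned}
\|V\|&\ge\|K_0+K_1+K_2\|\\
&=\sum_{i=0}^2\|K_i\|-\|K_0\cap K_1\|-\|K_2\cap(K_0+K_1)\|\\
&\ge3(\|V\|-n)-O(h^\kappa).
\end{aligned}$$
Rearranging proves the theorem. ∎

Lemma 6 also yields a reduction that withstands the kind of code used in the counter-example of [1]. We modify the construction of that paper. Given a multiple-unicast instance $\mathcal I$ on $\mathcal N$, form $\mathcal I_c$ by adding nodes $s,t,A_i,B_i$ and the unit-capacity edges
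$$a_i=(s,A_i),\quad x_i=(A_i,B_i),\quad z_i=(A_i,s_i),\quad y_i=(t_i,B_i),\quad b_i=(B_i,t)$$
for $i=1,\dots,k$, together with a unit-capacity edge $d=(s,t)$. The vulnerable edges are $d$ and all the $x_i$ and $y_i$.

**Theorem 5.** *Suppose each $t_i$ is reachable from $s_i$ in $\mathcal N$.*

1. *The capacity of $\mathcal I_c$ is $k$, and it is approached by linear codes with headers of $O(\sqrt n)$ bits.*
2. *Rate $k$ is approached in $\mathcal I_c$ by linear codes with headers of $o(n^{1/\kappa})$ bits if and only if unit rate is linearly approachable in $\mathcal I$. Both directions preserve the field, and in this case one-bit headers suffice.*

*Proof.* **Part 1.** We have $\lambda=k+1$, and deleting $d$ leaves max-flow $k$. Consider the $k+1$ disjoint paths $d$ and $a_ix_ib_i$. If deleting two vulnerable edges destroys two of these paths, then some $x_i$ and no $y_j$ was deleted. The path through $x_i$ can then be rerouted through $\mathcal N$. Thus $\mu(P)\ge k$ for all $P$, so $\gamma=k<\lambda$ and Theorem 3 applies.

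**Part 2, "if".** Send message $m_i$ on $a_i$, $x_i$ and $z_i$. Run the linear code on $\mathcal N$, and let $t_i$ send its decoded message on $y_i$. Embed the message spaces in the largest of them, and send $\sum_i m_i$ on $d$. Node $B_i$ forwards the payload of $x_i$, with one bit saying whether it equals the payload of $y_i$.

If no mismatch is reported, all forwarded payloads are correct. If $B_i$ reports a mismatch, then $d$ and all other branches are intact, and $t$ recovers $m_i$ by subtraction.

**Part 2, "only if".** Consider codes approaching rate $k$ with $h^\kappa=o(n)$, and take $S$ as above. The map $a=(a_1,\dots,a_k)$ is injective on $S$, since two messages with the same image would be confusable by an attack on $d$. Therefore
$$kn-o(n)\le\|V\|-O(h)\le\log|S|\le\|a(V)\|\le kn.\tag{3}$$
In particular $\|V\|=kn+o(n)$. The kernel of any single edge map thus has logarithmic size at least $(k-1)n-o(n)$.

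Fix $i$, and put
$$K_0=\ker y_i,\qquad K_1=\ker b_i,\qquad K_2=\bigcap_{j\ne i}\ker b_j .$$
These subspaces satisfy the hypothesis of Lemma 6. Indeed, given $m,m',m''$ as in that lemma, send $m$ and replace the symbol on $x_i$ by its error-free value for $m''$. Every $b_j$ then carries its error-free value for $m'$. The terminal receives the same symbols as when $m'$ is sent and $d$ is attacked, so $m=m'$.

Since $\|K_2\|\ge n-o(n)$, Lemma 6 gives
$$\|\ker y_i+\ker b_i\|\le(k-1)n+o(n).$$
Attacking $y_i$ instead gives the same bound for $\ker x_i+\ker b_i$. Each of these two spaces exceeds $\ker b_i$ by $o(n)$ in logarithmic size, so their sum obeys the same bound. As $\ker a_i\subseteq\ker x_i$, we obtain
$$\|a_i(\ker y_i)\|=\|\ker a_i+\ker y_i\|-\|\ker a_i\|=o(n).$$

Choose a linear map $\psi_i:V_{y_i}\to V_{a_i}$ such that $\psi_iy_i=a_i$ on a complement of $\ker y_i$. The image of $a_i-\psi_iy_i$ is then $a_i(\ker y_i)$.

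Now apply the maps chosen on $S$ to an arbitrary tuple $\xi\in\Sigma=\bigoplus_jV_{a_j}$ placed on $a_1,\dots,a_k$. Let $Y_i(\xi)$ be the resulting payload on $y_i$. By (3), $\|\Sigma\|-\|a(V)\|=o(n)$. Hence each linear map
$$\xi\mapsto\xi_i-\psi_iY_i(\xi)$$
has an image of logarithmic size $o(n)$ on all of $\Sigma$. The common kernel $\Sigma_0$ of these $k$ maps satisfies $\|\Sigma\|-\|\Sigma_0\|=o(n)$.

View $V_{a_j}$ as a summand of $\Sigma$, and let $V'_j=V_{a_j}\cap\Sigma_0$. By (3), $n-o(n)\le\|V'_j\|\le n$. Moreover $\bigoplus_jV'_j\subseteq\Sigma_0$.

Give $s_j$ the message space $V'_j$, and let it apply the map of $z_j$ itself. Use the chosen maps inside $\mathcal N$, and let $t_i$ apply the map of $y_i$ followed by $\psi_i$. Every message tuple lies in $\Sigma_0$ and is decoded correctly. This is the required linear code for $\mathcal I$. ∎

## VI. Concluding Remarks

A single adversarial error can force an unbounded loss, and determining the optimal code size in one five-node network is the Ruzsa–Szemerédi problem. Among unit-capacity networks with $\gamma<\lambda$, linear codes approach capacity with headers of $O(\sqrt n)$ bits, and in the worst case they need headers of $n^{\Omega(1)}$ bits.

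We have not determined the exact exponent. By Lemma 1 and Corollary 1, a general loss of $o(\sqrt n)$ in Theorem 3 would improve the order of the exponent in Behrend's lower bound in (1). For arbitrary codes, our quantitative lower bounds on the loss are only as strong as the available bounds for $\mathrm{rs}(q)$ and the removal lemma.

Theorem 3 does not cover $\gamma=\lambda$. Theorem 5 concerns linear codes with headers, so it does not answer the question in [1] about a reduction between capacities for arbitrary codes.
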